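# A Doubly Exponential Threshold for the Removal of Candidate Points in Exact D-Optimal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Harman and Rosa proved that, on a finite candidate set, every D-optimal exact design of size $n\ge n_0$ is supported on the maximum-variance set of the optimal approximate design. We show that the threshold $n_0$ can be doubly exponential in the size of the problem, even if all regressors have entries $0$ and $\pm1$ and at most ten nonzero entries. For every sufficiently large number $m$ of parameters, we construct such a model with a candidate outside the maximum-variance set that every optimal exact design must use, for at least one percent of the sample sizes up to $2^{2^{\gamma m^{3/2}}}$. Here $\gamma>0$ is an absolute constant. Conversely, $n_0\le 2^{2^{O(m^2)}}$ for all models with entries $0$ and $\pm1$. For such models with at most $N$ candidates, the worst-case value of $\log\log n_0$ lies between $\Omega(N)$ and $O(N\log N)$.

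## 1 Introduction

### 1.1 Exact and approximate optimal designs

A model is a list of regressors $f_1,\dots,f_N$ that span $\mathbb R^m$, $m\ge2$, with one regressor for each candidate point. An approximate design is a probability vector $w$ on $[N]:=\{1,\dots,N\}$. It is an exact design of size $n$ if $nw$ has integer components. Its information matrix is
$$M(w):=\sum_{i=1}^N w_if_if_i^\top .$$
Throughout, "optimal" means maximizing $\det M(w)$, either over all approximate designs or over the exact designs of a given size $n\ge m$. We write $\mathcal S_n^*$ for the union of the supports of the optimal size-$n$ designs.

Optimal approximate designs share one information matrix $M_*$. It determines the efficiency of a design, the variance function, and the maximum-variance set:
$$\mathrm{eff}_\infty(w):=\Big(\frac{\det M(w)}{\det M_*}\Big)^{1/m},\qquad v_i^*:=f_i^\top M_*^{-1}f_i,\qquad \tilde{\mathcal S}_\infty:=\{i: v_i^*=m\}.$$

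**Proposition 1 (Kiefer and Wolfowitz 1960).** *An approximate design $w$ with nonsingular $M(w)$ is optimal exactly when $f_i^\top M^{-1}(w)f_i\le m$ for all $i$. Its support is then contained in $\tilde{\mathcal S}_\infty$.*

Exact designs are much harder to compute, so it is useful to discard candidates that they cannot use. Harman and Rosa (2025) developed conditions for this purpose. Related tools are the test of Harman and Pronzato (2007) for approximate designs and the variable-bound tightening of Ponte et al. (2023). Our starting point is Theorem 1 and Corollary 1 of Harman and Rosa.

**Proposition 2 (Harman and Rosa 2025).** *If $\ell\in\mathcal S_n^*$ and $w_n^+$ is any size-$n$ design, then*
$$m-v_\ell^*\le mn\big(1-\mathrm{eff}_\infty(w_n^+)\big).$$
*Moreover, $\mathcal S_n^*\subseteq\tilde{\mathcal S}_\infty$ for all sufficiently large $n$.*

The *threshold* $n_0$ of a model is the least integer $n_0\ge m$ such that this inclusion holds for all $n\ge n_0$. Proposition 2 supports the common practice of searching for a large exact design within $\tilde{\mathcal S}_\infty$ only. However, its proof bounds $n_0$ by model-dependent constants, and it leaves open how large $n_0$ can be.

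For polynomial regression on an interval, the corresponding question goes back to Salaevskii (1966) and Gaffke (1987). We know of no earlier worst-case bounds on $n_0$ in terms of the size of a general finite model.

To measure that size by $m$ or $N$ alone, we restrict the entries of the regressors. A *weighing model* is one with all $f_i\in\{0,\pm1\}^m$. It describes $m$ objects, a two-pan balance, and a list of permitted weighings.

### 1.2 Outline of the paper

Call an index $\ell$ *indispensable for $n$* if it belongs to the support of every optimal size-$n$ design. No removal method can discard such an index without losing optimality.

We construct weighing models in which an index $\ell\notin\tilde{\mathcal S}_\infty$ is indispensable for a fixed fraction of all sample sizes in a doubly exponential range. We also prove upper bounds. For large $m$ and $N$, the largest threshold among weighing models with $m$ parameters, or with at most $N$ candidates, satisfies respectively
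$$\gamma m^{3/2}\le\log\log n_0\le Cm^2,\qquad \gamma N\le\log\log n_0\le CN\log N. \tag{1}$$
Here and below, $\gamma$ and $C$ are positive absolute constants whose values may change between statements.

Linear algebra alone cannot produce numbers this large. The inverse of a $\pm1$ matrix of order $m$ can have entries of size $m^{(1/2+o(1))m}$, and no larger (Alon and Vũ 1997). We use repeated squaring instead, an idea familiar from Khachiyan's example in semidefinite programming (see Pataki and Touzov 2024). That example spends a new row and column on each squaring, whereas we fit order $m^{3/2}$ squarings into dimension $m$. To do so, we prescribe zeros both in a matrix and in its inverse. Zeros in the inverse are the subject of covariance selection (Dempster 1972), and simultaneous zero patterns were studied by Boege et al. (2023).

Subsection 2.1 gives the upper bounds. Subsection 2.2 shows how a weighing with nearly maximal variance yields an indispensable candidate, and Subsection 2.3 constructs such weighings. Section 3 gives the two families of examples behind (1), and Section 4 concludes. The appendix contains the proofs and a list of notation.

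## 2 Bounds on the threshold

### 2.1 Upper bound

If $\tilde{\mathcal S}_\infty=[N]$, then $n_0=m$. Otherwise, define the *variance gap*
$$\varepsilon:=m-\max_{i\notin\tilde{\mathcal S}_\infty}v_i^*>0.$$
The first lemma is the argument of Harman and Rosa with an explicit rounding constant.

**Lemma 1.** *If $n>m^6/\varepsilon$, then $\mathcal S_n^*\subseteq\tilde{\mathcal S}_\infty$.*

For integer regressors, $\varepsilon$ is an algebraic number, and it can be bounded below by the following result.

**Proposition 3 (Jeronimo et al. 2013, Theorem 1).** *Let a subset of $\mathbb R^k$, $k\ge2$, be defined by $l$ polynomial equations and non-strict inequalities. Suppose that these polynomials and a further polynomial $g$ have degrees at most an even number $d$ and integer coefficients of absolute value at most $H_0$. Put $\tilde H:=\max\{H_0,2k+2l\}$. Then the minimum of $g$ on a compact connected component of the set is either zero or has absolute value at least*
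$$\big(2^{4-k/2}\tilde Hd^k\big)^{-k2^kd^k}.$$

**Theorem 1.** *If all regressors have integer entries of absolute value at most $H$, then*
$$\log n_0\le 2^{C\min\{m^2,\;N\log m\}}\log(2H).$$

### 2.2 From a small gap to an indispensable candidate

A small gap weakens Lemma 1, but it does not by itself force an exact design to use any particular candidate. The next theorem supplies this step.

A *contact system* in $\mathbb R^r$ consists of a positive definite matrix $Q$ and finitely many vectors $f_i$ such that
$$f_i^\top Qf_i=1\ \text{ for all } i,\qquad Q^{-1}=\sum_i\omega_if_if_i^\top\ \text{ for some } \omega_i\ge0. \tag{2}$$
Taking a trace gives $\sum_i\omega_i=r$. Consider a model formed by these vectors and any further regressors $f$ with $f^\top Qf\le1$. By Proposition 1, the design $\omega/r$ is optimal in this model, and the variance function at any regressor $f$ equals $rf^\top Qf$.

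**Theorem 2.** *Consider a contact system of $N_0$ vectors from $\{0,\pm1\}^r$, $r\ge10$, each with at most $k$ nonzero entries. Suppose that $f^\circ\in\{0,\pm1\}^r$ satisfies $f^{\circ\top}Qf^\circ=1-\delta$, where $0<\delta<1$. For every $m\ge20r$ there is a weighing model with $m$ parameters, $N\le N_0+2m$ candidates, and an index $\ell$ such that:*

1. *each regressor has at most $\max\{2k,5\}$ nonzero entries;*
2. *$\tilde{\mathcal S}_\infty=[N]\setminus\{\ell\}$ and $3\delta/4\le m-v_\ell^*\le\delta$;*
3. *whenever $m^2\le B\le m/\delta$, the index $\ell$ is indispensable for at least $B/100$ sample sizes $n\le B$.*

In particular, take any weighing model with $r\ge10$ parameters and gap $\varepsilon\le1/20$. Its maximum-variance set is a contact system with $Q=M_*^{-1}/r$, and Theorem 2 applies with $\delta=\varepsilon/r$. We obtain a weighing model with $20r$ parameters and $n_0>1/\varepsilon$. Thus the dependence on $1/\varepsilon$ in Lemma 1 cannot be avoided.

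### 2.3 Small variance gaps

#### 2.3.1 Repeated squaring

Let $V$ be the disjoint union of finite sets $V_1,V_2,V_3$, and consider a sequence of triples
$$(a_t,b_t,c_t)\in V_1\times V_2\times V_3,\qquad t\in[p].$$
Two distinct vertices are *adjacent* if some triple contains both. *Components* are the connected components of the resulting graph. We call the system *admissible* if:

- **(A1)** any two of the $p$ triples share at most one vertex;
- **(A2)** for all $a\in V_1$ and $c\in V_3$, at most one vertex of $V_2$ is adjacent to both;
- **(A3)** consecutive triples lie in different components.

Each triple will perform one squaring. Conditions (A1) and (A2) allow many triples to use the same rows of a matrix without disturbing these squarings. We write $\|\cdot\|_\infty$ for the maximum absolute row sum.

**Lemma 2.** *For every admissible system there are numbers $x_0=1/6$ and $0<x_t\le x_{t-1}^2$, $t\in[p]$, and a positive definite matrix $K$ indexed by $V$, with the following properties. The matrix $K$ has unit diagonal and is block diagonal with respect to the components. With $P:=K^{-1}$:*

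1. *$K_{a_tb_t}=K_{a_tc_t}=x_{t-1}$ and $K_{b_tc_t}=x_t$ for all $t$;*
2. *$K_{ij}P_{ij}=0$ for all distinct nonadjacent $i,j$;*
3. *$P_{a_tb_t},P_{a_tc_t}\le0$ for all $t$, $P_{b_pc_p}=0$, and*
$$P_{b_tc_t}=|P_{a_{t+1}b_{t+1}}|+|P_{a_{t+1}c_{t+1}}|\qquad(t<p);$$
4. *$\|K-I\|_\infty\le2/5$ and $\|P-I\|_\infty\le2/3$.*

Although $K$ is well conditioned, it has a positive entry $x_p\le6^{-2^p}$.

#### 2.3.2 Realization by weighings

The balance equations in part 3 allow us to write an enlargement of $P$ in the form (2), using only weighings. Let $\mu$ be the number of pairs of vertices that lie in a common component.

**Lemma 3.** *For every admissible system, put $r:=5(|V|+3)$. There is a contact system of $O(|V|+\mu)$ vectors from $\{0,\pm1\}^r$, each with at most five nonzero entries, and a vector $f^\circ\in\{0,\pm1\}^r$ such that*
$$0<1-f^{\circ\top}Qf^\circ\le6^{-2^p}.$$

Lemma 3 and Theorem 2 together give the main result.

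**Theorem 3.** *Consider an admissible system of $p$ triples, and let $m\ge100(|V|+3)$. There is a weighing model with $m$ parameters, $O(m+\mu)$ candidates, at most ten nonzero entries per regressor, and an index $\ell\notin\tilde{\mathcal S}_\infty$ with the following property. Whenever*
$$m^2\le B\le6^{2^p},$$
*the index $\ell$ is indispensable for at least $B/100$ sample sizes $n\le B$. In particular, $n_0>6^{2^p}/100$ if $6^{2^p}\ge m^2$.*

## 3 Examples

### 3.1 Example 1: Disjoint triples

Any $p$ pairwise disjoint triples form an admissible system, with $|V|=\mu=3p$. Take $m=300(p+1)$. Theorem 3 gives a weighing model with $O(p)$ candidates whose threshold exceeds $6^{2^p}/100$ for large $p$. Since $m\le N$ in every model, Theorem 1 yields a nearly matching bound.

**Corollary 1.** *For all sufficiently large $N$, the largest threshold among weighing models with at most $N$ candidates lies between $2^{2^{\gamma N}}$ and $2^{2^{CN\log N}}$.*

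### 3.2 Example 2: Overlapping triples

Let $V_1,V_2,V_3$ be disjoint copies of $[q]^2$. Take the triples that index matrix multiplication:
$$\big((i,j),\,(j,k),\,(k,i)\big),\qquad i,j,k\in[q].$$
Any two vertices of a triple determine $i,j,k$, so (A1) holds. A vertex of $V_2$ adjacent to both $(i,j)\in V_1$ and $(k,i')\in V_3$ must be $(j,k)$, so (A2) holds. To obtain (A3), take two disjoint copies of this system and list their triples alternately.

The result has $p=2q^3$ triples on $6q^2$ vertices. For $m\ge900$, the choice $q=\lfloor\sqrt m/30\rfloor$ satisfies $100(6q^2+3)\le m$. Theorems 1 and 3 now give:

**Corollary 2.** *For all sufficiently large $m$, there is a weighing model with $m$ parameters, $O(m^2)$ candidates, and at most ten nonzero entries per regressor, in which an index outside $\tilde{\mathcal S}_\infty$ is indispensable for at least one percent of the sample sizes up to $2^{2^{\gamma m^{3/2}}}$. Every weighing model with $m$ parameters has $n_0\le2^{2^{Cm^2}}$.*

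For instance, $q=2$ gives a model with $2700$ objects and $n_0>6^{65536}/100>10^{50000}$. We have not optimized the constants.

## 4 Conclusions

The inclusion $\mathcal S_n^*\subseteq\tilde{\mathcal S}_\infty$ has no general version with a threshold that is polynomial, or even singly exponential, in $m$ and $N$. This holds already for sparse weighing models. Because the candidate in our examples is indispensable, the obstruction applies to every removal method that preserves at least one optimal design, whatever its running time.

The results concern exact optimality in the worst case. As the proof of Lemma 1 shows, restricting the search to $\tilde{\mathcal S}_\infty$ costs at most $m^5/n^2$ in efficiency when $n\ge4m^3$. For certified optimality, however, a condition that depends on $n$, such as the inequality in Proposition 2, cannot be replaced by its limiting form.

In terms of $N$, we have determined the worst-case value of $\log\log n_0$ up to a logarithmic factor. In terms of $m$, the exponents $3/2$ and $2$ do not match, and we leave the correct order open. By Lemma 1 and Theorem 2, it is the same as the worst-case order of $\log\log(1/\varepsilon)$, so the remaining question concerns approximate designs only.

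## Appendix A Proofs

We use the function $\psi(\lambda):=\lambda-1-\log\lambda$, which is nonnegative and is increasing on $[1,\infty)$. Since $\psi''(\lambda)=\lambda^{-2}$, Taylor's theorem gives
$$\tfrac8{25}y^2\le\psi(1+y)\le\tfrac89y^2\qquad(|y|\le\tfrac14). \tag{3}$$

By Carathéodory's theorem for cones, the weights in (2) can be chosen so that the matrices $f_if_i^\top$ with $\omega_i>0$ are linearly independent. In particular, every model has an optimal approximate design $w^*$ whose support $S$ has this property, so that $|S|\le m^2$.

**Proof of Lemma 1**

Let $n\ge4m^3$. Round each $nw_i^*$ up or down, keeping the sum equal to $n$, and call the resulting design $w_n^+$. Put
$$E:=M_*^{-1/2}M(w_n^+)M_*^{-1/2}-I.$$
Since $v_i^*=m$ on $S$, we have $\operatorname{tr}E=0$, and the Frobenius norm satisfies $\|E\|_F\le m^3/n\le1/4$. Applying (3) to the eigenvalues of $E$ gives $-\log\det(I+E)\le m^6/n^2$. Hence
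$$1-\mathrm{eff}_\infty(w_n^+)\le-\log\mathrm{eff}_\infty(w_n^+)\le m^5/n^2.$$
By Proposition 2, $m-v_\ell^*\le m^6/n$ for all $\ell\in\mathcal S_n^*$. Finally, $\varepsilon\le m$, so $n>m^6/\varepsilon$ implies both $n\ge4m^3$ and $m^6/n<\varepsilon$. ∎

**Proof of Theorem 1**

We may assume $\tilde{\mathcal S}_\infty\ne[N]$. Choose $\ell$ with $m-v_\ell^*=\varepsilon$. Consider the following system in the variables $w_i$, $i\in S$, and the entries of an $m\times m$ matrix $W$:
$$w\ge0,\qquad WM(w)=I,\qquad f_i^\top Wf_i=m\quad(i\in S).$$
For any solution, taking a trace gives $\sum_i w_i=1$. By Proposition 1, $w$ is optimal for the model restricted to $S$. So is $w^*$, and therefore $M(w)=M_*$. Linear independence gives $w=w^*$.

The solution set is thus a single point, at which $g:=m-f_\ell^\top Wf_\ell$ equals $\varepsilon$. Proposition 3 applies with $k\le2m^2$, $l\le3m^2$, $d=2$ and $H_0=mH^2$. It yields $\log(1/\varepsilon)\le2^{O(m^2)}\log(2H)$.

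Alternatively, replace $W$ by $u\operatorname{adj}M(w)$ for a scalar variable $u$, and replace the matrix equation by $u\det M(w)=1$. The solution is again unique. Now $k\le N+1$, $l\le2N+1$ and $d\le m+2$. By the Cauchy–Binet formula and Hadamard's inequality, we can take $H_0=m^mH^{2m}$. This yields $\log(1/\varepsilon)\le m^{O(N)}\log(2H)$. Lemma 1 completes the proof. ∎

**Proof of Theorem 2**

*Step 1: the model.* Let $h$ be the smallest integer greater than $\sqrt m$ that is not divisible by $3$, and put $T:=(h^2-1)/3$. Since $m\ge200$, we have $m<h^2\le(\sqrt m+2)^2\le1.31m$. Consequently,
$$T\ge m/3>4r+8,\qquad T\ge h,\qquad r+2T\le m. \tag{4}$$

Split $\mathbb R^m$ into the following blocks of coordinates, each carrying its own regressors:

- the *base block* $\mathbb R^r$, with the given contact system;
- $T$ *planar blocks*, each with the regressors $(1,0)^\top$, $(0,1)^\top$, $(1,1)^\top$;
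- $m-r-2T$ one-dimensional blocks, each with the regressor $1$.

Call these regressors, extended by zeros, *ordinary*. A planar block is a contact system with all weights $2/3$ and matrix
$$Q_2=\begin{pmatrix}1&-1/2\\-1/2&1\end{pmatrix}.$$
Hence the ordinary regressors form a contact system with matrix $\bar Q:=Q\oplus Q_2\oplus\dots\oplus Q_2\oplus I$.

Let $g:=(1,-1)^\top$, so that $g^\top Q_2g=3$. Let $\phi\in\{0,\pm1\}^m$ equal $f^\circ$ in the base block, $g$ in every planar block, and zero elsewhere. Add one more regressor, $f_\ell:=\phi/h$. The model then has $N_0+m-r+T+1\le N_0+2m$ candidates, and
$$f_\ell^\top\bar Qf_\ell=\frac{1-\delta+3T}{h^2}=1-\frac{\delta}{h^2}.$$
Thus $m-v_\ell^*=m\delta/h^2$, which proves part 2.

*Step 2: a change of coordinates.* An invertible linear map of the regressors changes neither the optimal designs nor the variance function. We give one that turns all regressors, including $f_\ell$, into weighings.

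List the first coordinates of the $T$ planar blocks, followed by their second coordinates in the same order. Insert the at most $r$ coordinates in the support of $f^\circ$ into distinct gaps of this list. The list now enumerates the support of $\phi$, and consecutive members belong to different blocks.

For $\xi\in\mathbb R^m$, define $m$ new coordinates:

- $\xi_a$, for each $a$ outside the list;
- $\phi_a\xi_a-\phi_b\xi_b$, for each consecutive pair $a,b$ in the list;
- the sum of the first coordinates of $\xi$ in the first $h$ planar blocks.

If the coordinates of the first two kinds vanish, then $\xi=\lambda\phi$ for some $\lambda$, and the last coordinate equals $h\lambda$. So the map is invertible, and it sends $f_\ell$ to a standard basis vector.

An ordinary regressor is supported in one block, and each new coordinate involves at most one coordinate of that block. Its image therefore lies in $\{0,\pm1\}^m$. The image has at most $2k$ nonzero entries for the base block, five for a planar block, and one otherwise. This proves part 1. For the rest of the proof we return to the original coordinates.

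*Step 3: the best ordinary designs.* We use the multiplier argument of Everett (1963). For a vector $z$ of nonnegative integer replications of the ordinary regressors, put $A(z):=\sum_iz_if_if_i^\top$ and $|z|:=\sum_iz_i$. Fix an integer $j$ with $4r\le j\le1/(2\delta)$, and define
$$s:=\frac{j(3j+2)}{2j+1},\qquad \nu:=\frac1{\log(1+1/s)},\qquad G(z):=\log\det A(z)-\frac{|z|}\nu.$$
We have $3j/2<s<(3j+1)/2$ and $s<\nu<s+1$. Hence
$$\nu\ge4r,\qquad \nu+r\le2j,\qquad s\delta\le1. \tag{5}$$
A maximizer of $G$ has the largest determinant among the ordinary designs of its own size. Since $G$ is a sum over the blocks, we can maximize it block by block.

In a one-dimensional block, a maximizer uses at most $s+1\le2j$ trials.

In the base block, choose coordinates in which $Q=I$. Write $A_0$ for the base block of $A(z)$, with eigenvalues $\lambda_1,\dots,\lambda_r$. The number of trials in the block is $\operatorname{tr}A_0$, so its contribution to $G$ is
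$$r\log\nu-r-\sum_{a=1}^r\psi(\lambda_a/\nu).$$
This tends to $-\infty$ as the number of trials grows, so a maximizer exists.

Take at most $r^2$ positive weights in (2), and round the numbers $\nu\omega_i$ to adjacent integers, independently and without bias. The expectation of $\|A_0-\nu I\|_F^2$ is at most $r^2/4$. By (3), some outcome satisfies
$$\sum_a\psi(\lambda_a/\nu)\le\frac{2r^2}{9\nu^2}<\frac{8r^2}{25\nu^2}\le\psi\Big(1+\frac r\nu\Big).$$
At a maximizer, all eigenvalues are therefore at most $\nu+r$. By (5), the block then uses at most $2jr$ trials, and
$$f^{\circ\top}A_0^{-1}f^\circ\ge\frac{1-\delta}{s+r+1}\ge\frac1s-\frac{r+1}{s^2}-\frac\delta s\ge\frac1s-\frac{r+2}{s^2}. \tag{6}$$

In a planar block with replications $(z_1,z_2,z_3)$ and matrix $A_2$,
$$\det A_2=z_1z_2+z_1z_3+z_2z_3,\qquad g^\top A_2^{-1}g=\frac{z_1+z_2+4z_3}{\det A_2}.$$
For a given total, the determinant is largest when the replications differ by at most one. For totals $3u$, $3u+1$ and $3u+2$, the maxima are $3u^2$, $u(3u+2)$ and $(u+1)(3u+1)$. One more trial increases these maxima by the relative amounts
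$$\frac2{3u}>\frac{2u+1}{u(3u+2)}>\frac2{3u+1}.$$
These amounts form a decreasing sequence over all totals from $2$ onwards, and the amount at total $3j+1$ equals $1/s$. Hence both the *low state* $(j,j,j+1)$ and the *high state* $(j+1,j,j+1)$ maximize the contribution of the block to $G$.

Put $\eta:=1/(j(3j+2))$. Then $3/s=(6j+3)\eta$ and $\eta\ge1/(2s^2)$. In the low and the high state, respectively, $g^\top A_2^{-1}g$ equals
$$(6j+4)\eta=\frac3s+\eta,\qquad \frac{6j+5}{(j+1)(3j+1)}\ge\frac6{3j+2}=\frac3s-3\eta. \tag{7}$$

*Step 4: one trial at $\ell$ does better.* Fix maximizers in all nonplanar blocks. For an integer $0\le i\le T/8$, let $z$ have $i$ planar blocks in the high state and the others in the low state. Let $z'$ have one more block in the high state.

Both vectors maximize $G$. So $z'$ is a best ordinary design of size $n:=|z|+1$, and
$$\det A(z')=(1+1/s)\det A(z).$$
Adding a trial at $\ell$ to $z$ also gives a design of size $n$, with determinant
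$$\big(1+f_\ell^\top A^{-1}(z)f_\ell\big)\det A(z).$$
By (6), (7) and (4),
$$h^2f_\ell^\top A^{-1}(z)f_\ell\ \ge\ \frac{1+3T}s-\frac{r+2}{s^2}+(T-4i)\eta\ \ge\ \frac{h^2}s+\frac{T/4-r-2}{s^2}\ >\ \frac{h^2}s.$$
This design strictly beats every ordinary design of size $n$. Hence $\ell$ is indispensable for $n$.

*Step 5: counting the sample sizes.* Let $k_j$ be the number of trials in the nonplanar blocks. The sizes found in Step 4 are
$$n_{j,i}=k_j+T(3j+1)+i+1\le2j(m-2T)+T(3j+2)\le2jm.$$
The number $\nu$ increases strictly with $j$. If $\nu$ and $\nu'$ correspond to $j<j'$, then adding the two optimality inequalities for the nonplanar blocks gives
$$(k_{j'}-k_j)(1/\nu-1/\nu')\ge0.$$
Thus $k_j$ is nondecreasing, and all the $n_{j,i}$ are distinct.

Let $m^2\le B\le m/\delta$. Every integer $j\in[4r,B/(2m)]$ is allowed in Step 3 and gives $n_{j,i}\le B$. Since $4r\le m/5$, there are at least $B/(4m)$ such integers. For each of them there are more than $T/8\ge m/24$ values of $i$. This gives at least $B/96$ sample sizes and proves part 3. ∎

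**Proof of Lemma 2**

We construct a matrix satisfying parts 1, 2 and 4 for each $\rho\in[0,1]^p$, and then choose $\rho$ to obtain part 3.

*Step 1: the matrix.* Put $x_0=1/6$ and $x_t=\rho_tx_{t-1}^2$. Then $\sum_{t\ge0}x_t\le1/5$.

Define matrices $X$ on $V_2\times V_1$ and $Z$ on $V_3\times V_1$ by
$$X_{b_ta_t}=Z_{c_ta_t}=x_{t-1},$$
with all other entries zero. By (A1), no position is assigned twice. For $b\in V_2$, let $d_b:=1-(XX^\top)_{bb}\in[24/25,1]$, and let $D_2:=\operatorname{diag}(d_b)$. Define $Y$ on $V_3\times V_2$ by
$$Y_{c_tb_t}=\frac{x_{t-1}^2-x_t}{d_{b_t}},$$
again with all other entries zero.

The three matrices are nonnegative. The sums of all entries of $X$, $Z$ and $Y$ are at most $1/5$, $1/5$ and $1/24$, respectively. Hence
$$d_c:=1-(ZZ^\top+YD_2Y^\top)_{cc}>0\qquad(c\in V_3).$$
Let $D_3:=\operatorname{diag}(d_c)$, and set
$$L:=\begin{pmatrix}I&0&0\\X&I&0\\Z&-Y&I\end{pmatrix},\qquad K:=L\,(I\oplus D_2\oplus D_3)\,L^\top.$$
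Then $K$ is positive definite, has unit diagonal, is block diagonal with respect to the components, and depends continuously on $\rho$. Block multiplication gives
$$K_{11}=I,\quad K_{21}=X,\quad K_{31}=Z,\quad K_{22}=XX^\top+D_2,$$
$$K_{32}=ZX^\top-YD_2,\qquad K_{33}=ZZ^\top+YD_2Y^\top+D_3,$$
and, for the inverse,
$$P_{22}=D_2^{-1}+Y^\top D_3^{-1}Y,\qquad P_{32}=D_3^{-1}Y,\qquad P_{33}=D_3^{-1}. \tag{8}$$

A row of $K-I$ indexed by $V_1$ has absolute sum at most $2/5$. For any other row, this sum is at most $\frac15+\frac2{25}+\frac1{24}+\frac1{576}<\frac25$. The Neumann series gives $\|P-I\|_\infty\le2/3$, which proves part 4.

*Step 2: the entries and the zeros.* Any three pairwise adjacent vertices $a\in V_1$, $b\in V_2$, $c\in V_3$ form one of the triples. Indeed, $a$ and $c$ lie in some triple $(a,b',c)$, and (A2) gives $b'=b$. Together with (A1), this shows:

$(\ast)$ The only common neighbour of two vertices of a triple is its third vertex.

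By $(\ast)$, $(ZX^\top)_{c_tb_t}=x_{t-1}^2$. Hence $K_{c_tb_t}=x_t$, and part 1 follows.

Let $i,j$ be distinct and nonadjacent. If one of them lies in $V_1$, then $K_{ij}=0$. If both lie in $V_2\cup V_3$ and at least one lies in $V_3$, then $P_{ij}=0$ by (8). If both lie in $V_2$, then $K_{ij}\ne0$ requires a common neighbour in $V_1$, while $P_{ij}\ne0$ requires one in $V_3$. Condition (A2) excludes having both. This proves part 2.

*Step 3: the balance equations.* By (8),
$$\pi_t:=P_{b_tc_t}=\frac{x_{t-1}^2-x_t}{d_{b_t}d_{c_t}}\ge0.$$
For $i\in V_2\cup V_3$, the identity $(PK)_{ia_t}=0$ reads
$$P_{ia_t}=-\sum_{b\in V_2}P_{ib}X_{ba_t}-\sum_{c\in V_3}P_{ic}Z_{ca_t}.$$

Take $i=b_t$. A nonzero term with $b\ne b_t$ would make both $b$ and $b_t$ adjacent to $a_t$ and to a common vertex of $V_3$, contrary to (A2). In the second sum only $c=c_t$ contributes, by (8) and $(\ast)$.

Now take $i=c_t$. Only $b=b_t$ contributes to the first sum, by (8) and $(\ast)$. Only $c=c_t$ contributes to the second, because $P_{33}$ is diagonal. Therefore
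$$P_{a_tb_t}=-(P_{b_tb_t}+\pi_t)x_{t-1},\qquad P_{a_tc_t}=-(P_{c_tc_t}+\pi_t)x_{t-1}. \tag{9}$$
Both entries are nonpositive.

Put $\kappa_t:=P_{b_tb_t}+P_{c_tc_t}+2\pi_t>0$ for $t\in[p]$, and $\kappa_{p+1}:=0$. By (9), the remaining claims of part 3 say that $\pi_t=\kappa_{t+1}x_t$ for all $t\in[p]$. These equations hold if
$$\rho_t=\frac1{1+\kappa_{t+1}d_{b_t}d_{c_t}}\qquad(t\in[p]).$$
The right-hand sides define a continuous map from $[0,1]^p$ into $(0,1]^p$. By Brouwer's theorem it has a fixed point. At that point part 3 holds and every $x_t$ is positive. ∎

**Proof of Lemma 3**

*Step 1: a rank-one decomposition.* Take $K$ and $P$ from Lemma 2. Let $J$ be the $3\times3$ matrix of ones, and put
$$K_0:=\tfrac76I-\tfrac16J,\qquad \hat K:=K_0\oplus K,\qquad r_0:=|V|+3.$$
For a term $\omega uu^\top$, call $\omega$ its *weight* and $u^\top\hat Ku$ its *level*. We first write $\hat K^{-1}$ as a sum of terms with nonnegative weights, integer levels, and $u\in\{0,\pm1\}^{r_0}$.

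Let $\beta:=|P_{a_1b_1}|+|P_{a_1c_1}|$, and let $u_{ij}:=e_i+\operatorname{sgn}(P_{ij})e_j$. Since $K_0^{-1}=\frac67I+\frac3{14}J$, we have
$$K_0^{-1}=\frac\beta3\sum_{1\le i<j\le3}(e_i-e_j)(e_i-e_j)^\top+\Big(\frac3{14}+\frac\beta3\Big)J+\Big(\frac67-\beta\Big)\sum_{i=1}^3e_ie_i^\top,$$
$$P=\sum_{\{i,j\}:\,P_{ij}\ne0}|P_{ij}|\,u_{ij}u_{ij}^\top+\sum_{i\in V}\Big(P_{ii}-\sum_{j\ne i}|P_{ij}|\Big)e_ie_i^\top,$$
where $\{i,j\}$ ranges over pairs of distinct vertices. Part 4 of Lemma 2 gives $\beta\le2/3$ and shows that all weights are nonnegative.

The terms $e_ie_i^\top$ have level $1$, and the term $J$ has level $2$. By part 2 of Lemma 2, the terms from nonadjacent pairs also have level $2$. The remaining terms fall into groups indexed by $t=0,\dots,p-1$:

- *Long terms*, of level $2+2x_t$. For $t=0$ these are the three differences in $K_0^{-1}$. For $t\ge1$ there is one, with vector $e_{b_t}+e_{c_t}$.
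- *Short terms*, of level $2-2x_t$, with vectors $e_{a_{t+1}}-e_{b_{t+1}}$ and $e_{a_{t+1}}-e_{c_{t+1}}$.

In each group, the long and the short terms have the same total weight. This follows from the choice of $\beta$ for $t=0$, and from part 3 of Lemma 2 otherwise. After splitting weights, each group consists of at most six pairs, each formed by a long vector $u$ and a short vector $u'$ of equal weight.

The vectors $u$ and $u'$ are supported in different diagonal blocks of $\hat K$. For $t\ge1$ this is (A3). Substitute
$$uu^\top+u'u'^\top=\tfrac12(u+u')(u+u')^\top+\tfrac12(u-u')(u-u')^\top.$$
Both new vectors lie in $\{0,\pm1\}^{r_0}$ and have level exactly $4$.

We now have $O(|V|+\mu)$ terms, each of level $1$, $2$ or $4$. In each term, the number of nonzero entries of the vector exceeds the level by at most one.

*Step 2: equalizing the levels.* The sum of weight times level over all terms equals $\operatorname{tr}(\hat K\hat K^{-1})=r_0$. So the total weight is at most $r_0$. Lay the weights out as consecutive intervals in $[0,r_0]$ and cut at the integers. This creates fewer than $r_0$ additional terms and divides the terms into $r_0$ classes, possibly empty, each of total weight at most one.

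Give each class four new coordinates, so that the dimension becomes $r=5r_0$. Replace a term with vector $u$ and level $k$ by the terms with vectors $(u,y)$, sharing its weight equally. Here $y$ ranges over all vectors in $\{0,\pm1\}^4$ with exactly $4-k$ nonzero entries, placed in the coordinates of the class.

The average of $y$ is zero, and the average of $yy^\top$ is $(1-k/4)I_4$. Hence the new terms sum to a block diagonal matrix. Its first block is $\hat K^{-1}$, and each class has a block $\theta I_4$ with $0\le\theta\le1$. For each class, add the sixteen vectors $(0,y)$, $y\in\{\pm1\}^4$, each with weight $(1-\theta)/16$.

The terms now sum to $(\hat K\oplus I)^{-1}$. Every vector $f$ among them has at most five nonzero entries and satisfies $f^\top(\hat K\oplus I)f=4$. After multiplying the weights by four, we have a contact system with $Q:=(\hat K\oplus I)/4$.

Finally, let $f^\circ$ be $e_{b_p}-e_{c_p}$ with two of the new coordinates set to one. Then
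$$1-f^{\circ\top}Qf^\circ=1-\frac{(2-2x_p)+2}4=\frac{x_p}2\in\big(0,\,6^{-2^p}\big].\qquad∎$$

## Appendix B Notation

| Symbol | Meaning |
|---|---|
| $N$, $m$, $n$ | Numbers of candidates, parameters and trials |
| $e_i$, $I$, $\oplus$ | Standard basis vector, identity matrix, block diagonal sum |
| $M_*$, $v_i^*$ | Information matrix and variance function of an optimal approximate design |
| $\mathcal S_n^*$ | Union of the supports of the optimal size-$n$ designs |
| $\tilde{\mathcal S}_\infty$ | Maximum-variance set |
| $n_0$, $\varepsilon$ | Threshold and variance gap |
| $Q$, $\omega_i$ | Matrix and weights of a contact system; see (2) |
| $V$, $p$, $\mu$ | Vertex set, number of triples, and number of pairs in a common component |
| $K$, $P$, $x_t$ | Matrix, inverse and squaring sequence of Lemma 2 |
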